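# The Price of Initial Bits: One-Shot Compression with Forward and Backward Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bits-back coding turns a latent variable model into a lossless code whose rate is the negative ELBO, but the first message must also pay for a supply of *initial bits*. We settle whether this payment can be avoided by codes with black-box access to the generative and inference kernels. When the model is viewed as a flow network, the payment $k$ is set by the smallest flow along a trajectory. With $Q$ calls to the model, the optimal worst-case overhead for one sample is $k-2\log Q$, up to logarithmic terms, until it reaches zero or $Q$ suffices to list the support. The upper bound comes from a new meet-in-the-middle code. The lower bound holds even with exact posteriors and unlimited preprocessing time. For batches, we show that the order of $m$ items can supply $\log m!$ initial bits, so the overhead becomes logarithmic in total at a batch size of $\Theta(k/\log k)$. No polynomial number of calls improves the order of this threshold. As a consequence, we obtain a near-maximal oracle separation of augmented flows from discrete flows and autoregressive models.

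## 1 Introduction

Bits-back coding (Wallace, 1990; Hinton & van Camp, 1993) is the standard way to compress with a model whose likelihood is a sum over latent variables. It underlies codecs built on variational autoencoders (Townsend et al., 2019; F. Kingma et al., 2019), dequantized flows (Ho et al., 2019) and diffusion models (D. Kingma et al., 2021). The encoder spends existing message bits to choose the latent variables, and the decoder later recovers those bits.

The first data point has no existing message to spend, which is known as the *initial bits problem*. The cost is large. On CIFAR-10, Bit-Swap has a net rate of 3.82 bits per dimension but needs 6.53 for a single image. For local bits-back coding, the figures are 3.12 and 54.96 (Flamich et al., 2020, Table 1). Is this a defect of the known codes, or can no efficient code reach the ELBO in one shot?

Existing remedies reduce the overhead, amortize it, or rely on special architectures, and recent systems still treat it as a limitation (Qiu et al., 2026). We know of no lower bound for codes that have access to the posterior.

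This paper answers the question using the view of generative models developed by Lahlou et al. (2023). In that view, a forward and a backward kernel determine a flow, the states may have both discrete and continuous parts, and densities must be tracked through Jacobians. We attach one continuous coordinate to a discrete model, so that sampling becomes a deterministic map whose Jacobians are the inverse flows. The smallest flow then dictates how precisely the starting point must be transmitted.

Our **algorithmic contributions** are two ways to reduce the overhead for every model with Markov forward and backward kernels. A two-sided search saves $2\log Q$ bits, and the order of a batch saves $\log m!$ bits. Our **lower bound** shows that the first saving is optimal, including the factor 2, and that the second is optimal to first order for codes making $O(m)$ calls.

The sections are arranged as follows:

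- §2 discusses earlier work on compression and flow networks;
- §3 gives a summary, the definitions and the main theorems;
- §4 derives the optimal overheads and a separation between model classes.

All proofs are in the appendices. Logarithms are in base 2, and $x_+=\max\{x,0\}$.

## 2 Background and related work

### 2.1 Compression with latent variables

Townsend et al. (2019) made bits-back coding practical by treating the message as a stack. For Markov hierarchies, Bit-Swap (F. Kingma et al., 2019) alternates pops and pushes, which reduces the initial bits. Ruan et al. (2021) use couplings to limit the further initial bits that tighter variational bounds require. Townsend et al. (2020) start the stack with a conventional codec.

Severo et al. (2021) use bits-back coding to *discard* the order of a batch. Our batch code uses their construction as a component, but keeps the order and spends it as initial bits.

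Relative entropy coding needs no initial bits (Havasi et al., 2019; Flamich et al., 2020; Flamich & Gündüz, 2026). Its general algorithms take time exponential in the KL divergence from posterior to prior. Agustsson & Theis (2020) prove a hardness result for simulating a prescribed channel. That result does not bound the length of a lossless code, which need not transmit a posterior sample.

### 2.2 Compression of samplable sources

The study of efficient compression goes back to Yao (1982) and Goldberg & Sipser (1991). Given a membership test for a sparse source, hashing and search save logarithmically many bits in polynomial time (see also Trevisan et al., 2005). The decoder's half of our search follows this idea.

The closest lower bound is due to Wee (2004). Relative to an oracle, he constructs samplable sources of low pseudoentropy that polynomial-size circuits can shorten by only logarithmically many bits. His oracle provides no posterior over the sampler's randomness, so it does not support bits-back coding. Ours provides the exact posterior, and our source *can* be compressed to its entropy in batches.

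### 2.3 Flow networks

Generative flow networks and their balance conditions were introduced by E. Bengio et al. (2021), Y. Bengio et al. (2023) and Malkin et al. (2022), and extended to general state spaces by Lahlou et al. (2023). We use their ideas, but our proofs do not depend on their theorems. Making a Markov transition invertible with an auxiliary uniform variable is a device of Murray & Elliott (2012) and Neal (2012).

## 3 A theory of one-shot codes

### 3.1 Practical summary

Table 1 relates the language of compression to that of flows.

**Table 1.** Bits-back coding in terms of flows.

| Bits-back coding | Flow network | Reference |
|---|---|---|
| Generative and inference models | Kernels $P_F$ and $P_B$ | Def. 1 |
| Negative ELBO | Mean of $\ell=-\log(\text{terminal flow})$ | Def. 2 |
| One-shot length | Mean of $b=-\log(\text{smallest flow})$ | Thm. 1 |
| Initial bits | Excess $\kappa=b-\ell$ | Def. 2 |
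| Message stack | Continuous coordinate of the state | App. A |

Suppose that every trajectory has excess $k$. Up to logarithmic terms, a batch of $m$ distinct items can be sent using $Q$ calls with total overhead
$$(k-\log m!-2\log Q)_+ .$$
There are models on which every code has overhead at least $k-(m+1)\log(2Q)-O(1)$.

**On the scope of the results.** The upper bounds hold for all models with finite layers, so continuous latent variables must first be discretized, as is usual in bits-back coding. The lower bound concerns black-box access and is worst-case over models. It does not exclude better codes for special architectures. The two bounds match for $m=1$, and match to first order for $Q=O(m)$. We do not determine the exact overhead when $m$ and $Q/m$ are both large.

### 3.2 Networks, flows and codes

Informal explanations are marked (★).

**Definition 1 (Network).** A *network* has finite layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T=\mathcal X$. It has a Markov kernel $P_F$ from each layer to the next and a Markov kernel $P_B$ from each layer to the previous one. We require that $P_B(s',s)>0$ imply $P_F(s,s')>0$.

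We write $\tau\sim P_B(\cdot\mid x)$ for a trajectory $(s_0,\dots,s_T)$ sampled backward from $s_T=x$.

**Definition 2 (Flows and bottleneck).** Along such a trajectory, set $w_0=1$ and
$$\varphi_t=w_{t-1}P_F(s_{t-1},s_t),\qquad w_t=\frac{\varphi_t}{P_B(s_t,s_{t-1})}.$$
The *cost*, *bottleneck* and *excess* of $\tau$ are
$$\ell(\tau)=-\log w_T,\qquad b(\tau)=\max_{1\le t\le T}(-\log\varphi_t),\qquad \kappa(\tau)=b(\tau)-\ell(\tau).$$
The network has *size* $n\ge2$ if $T\le n$, elements of $\mathcal X$ are written with $n$ bits, and $b(\tau)\le n$ for every backward trajectory.

Since $\varphi_1\le1$ and $\varphi_T\le w_T$, both $b$ and $\kappa$ are nonnegative. The mean of $\ell(\tau)$ under $P_B(\cdot\mid x)$ is the negative ELBO of $x$. For a model with one latent layer, $\kappa=-\log q(z\mid x)$, where $q$ is the inference model.

**Proposition 1.** *Let $\mu_t$ be the law of $s_t$ under $P_F$. Suppose that trajectory balance holds, that is, for all trajectories,*
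$$\prod_tP_F(s_{t-1},s_t)=\mu_T(s_T)\prod_tP_B(s_t,s_{t-1}).$$
*Then $w_t=\mu_t(s_t)$, and $\varphi_t$ is the probability that the forward chain uses the edge $s_{t-1}\to s_t$.*

(★) In a balanced network, $\ell$ is the information content of the data point, and $b$ is that of the least likely edge used to reach it. Our upper bounds do not assume balance.

**Definition 3 (Calls and codes).** Each distribution $P_F(s,\cdot)$ comes with a partition of $[0,1)$ into half-open intervals $I_F(s,s')$ of lengths $P_F(s,s')$, and likewise for $P_B$. A *call* specifies a kernel, a state $s$, and either a state $s'$ or a point of its interval. It returns $s'$ and the interval, or reports that the input is invalid.

A *code with $Q$ calls* consists of an encoder and a decoder that share random coins and each make at most $Q$ calls. It is *lossless* if decoding is always correct and the messages are prefix-free for each value of the coins.

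We measure complexity by calls. The other work in our codes is a number of arithmetic operations on reals that is polynomial in $n$ and in the number of calls.

### 3.3 Coding at the bottleneck

**Theorem 1.** *There is a lossless code with $T$ calls whose expected length, for every network of size $n$ and every $x\in\mathcal X$, is at most*
$$\mathbb E_{\tau\sim P_B(\cdot\mid x)}[b(\tau)]+O(\log n).$$

(★) This is our baseline, and it is essentially an analysis of Bit-Swap. F. Kingma et al. (2019) bound the initial bits by the sum of the positive parts of per-step deficits. The excess $\kappa$ is the largest partial sum of the same deficits. We add shared random shifts, which ensure that reused bits produce trajectories with exactly the law $P_B$.

### 3.4 Coding below the bottleneck

The first improvement exchanges computation for length.

**Theorem 2 (Two-sided search).** *For every integer $1\le q\le n$, there is a lossless code with $O(n^5\,2^q)$ calls whose expected length, for every network of size $n$ and every $x\in\mathcal X$, is at most*
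$$\mathbb E_{\tau\sim P_B(\cdot\mid x)}\big[\max\{\ell(\tau),\ b(\tau)-2q,\ 0\}\big]+O(\log n).$$

(★) About $2^\kappa$ messages decode to $x$. The encoder searches for one whose first $q$ bits are zero, and omits those bits. It draws only messages whose recovered initial bits pass a test of probability about $2^{-q}$. This costs nothing, since the encoder chooses the initial bits. It can then omit $q$ more bits, which the decoder finds by applying the test. The savings of the two searches add, and so do their running times. An excess of $k$ bits is therefore removed with about $2^{k/2}$ calls.

The second improvement needs no search.

**Theorem 3 (Order as initial bits).** *Let $0\le q\le n$ be an integer. For every network of size $n$, any sequence of distinct $x_1,\dots,x_m\in\mathcal X$ can be coded losslessly, order included, with expected length at most*
$$\sum_{i=1}^m\mathbb E\max\{\ell(\tau_i),\log m\}\;+\;\mathbb E\Big(\max_i\kappa(\tau_i)-\log m!-2q\Big)_+\;+\;O(\log(mn)),$$
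*where the $\tau_i\sim P_B(\cdot\mid x_i)$ are independent. The code makes $mT$ calls if $q=0$, and $2^q\operatorname{poly}(m,n)$ calls otherwise.*

(★) When each trajectory costs at least $\log m$ bits, the first term is the negative ELBO of the batch. Sorting the batch releases $\log m!$ bits without consulting the model. These bits start the stack, and their cost is recovered because only a set remains to be sent. For scale, the Bit-Swap overhead quoted in §1 is about 8,300 bits, while $\log 1000!\approx 8{,}529$.

### 3.5 A lower bound

**Definition 4 (Random augmented flow).** Fix integers $1\le h\le d$ and $k\ge0$. Let $A$ be a uniformly random subset of $\{0,1\}^d$ of size $2^h$, and let $Y=\{0,1\}^{h+k}\times\{0\}^{d-h}$. Let $f$ be a uniformly random permutation of $\{0,1\}^{d+k}$ subject to $f(Y)=A\times\{0,1\}^k$. The network $\mathcal N(d,h,k)$ has layers
$$\{s_0\}\ \to\ Y\ \to\ A\times\{0,1\}^k\ \to\ A .$$
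The forward steps draw a uniform $y\in Y$, apply $f$, and delete the last $k$ bits. The backward steps append $k$ uniform bits, apply $f^{-1}$, and return to $s_0$. Intervals are in lexicographic order.

Every kernel of this network is a product distribution over bits. Trajectory balance holds, the data are uniform on $A$, and every trajectory has $\ell=h$ and $\kappa=k$.

A call can be simulated with one query to $f$ or $f^{-1}$. This includes the validity check, because $z\in A$ exactly when $f^{-1}(z,r)\in Y$, for any $r$. We give the code direct access to these queries.

**Theorem 4.** *Consider a code for $m$ independent samples from $\mathcal N(d,h,k)$ in which each party makes at most $Q\ge1$ queries to $f$ or $f^{-1}$. Both parties may use unlimited computation and $a\ge1$ bits of advice that depend arbitrarily on $f$. Put*
$$\lambda_0=mh+\min\{k-(m+1)\log(2Q),\ \ d-h-\log(2Q+2m)\}-3$$
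*and $\eta=6ma(2Q+m)2^{-h}$. Then for every integer $\lambda\ge0$,*
$$\Pr[\text{decoding is correct and the message has at most }\lambda\text{ bits}]\le\eta+2^{\lambda-\lambda_0},$$
*where the probability is over the network, the data and the coins. If the code is lossless and $\eta\le1/(mh+k)$, its expected length is at least $\lambda_0-3$.*

(★) The decoder must reach each data point through an edge that the encoder crossed backward. When the encoder crosses the first of these edges, it has not yet seen any of them, so the two parties must meet by chance. Searching improves their odds, and the message pays for the rest.

**Other entropy profiles.** The position of the bottleneck does not matter. Before $f$, insert steps that append or delete uniform bits. After $f$, do the same to the string that accompanies the element of $A$. This realizes any integer sequence of layer entropies that peaks at $h+k$ and stays at least $h$ afterwards. A code for the resulting data gives a code for $A$, since the encoder can draw the accompanying string itself. Theorem 4 therefore still applies.

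**Small models.** The kernels can be built from a random permutation of $h+k$ bits and a random permutation of $d$ bits, the latter mapping $\{0,1\}^h\times\{0\}^{d-h}$ onto $A$. If one-way functions exist and the parameters are polynomially related, both can be replaced by strong pseudorandom permutations (Luby & Rackoff, 1988). The model then has polynomial size. The bound persists, up to a negligible probability, for polynomial-time codes that use the model only through calls and have no advice about its keys. Otherwise, running the code would distinguish the permutations from random ones.

## 4 Consequences

### 4.1 The optimal overhead

Take $d=h+k$. Let $\mathrm{OH}(m,Q)$ be the least expected length, minus the entropy $mh$, of a lossless code for $m$ independent samples from $\mathcal N(d,h,k)$ with $Q$ calls and $a$ bits of advice.

**Corollary 1.** *Suppose that $Q\ge3m$ and $18m^3aQd\le2^h$.*

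1. *For one sample, $\mathrm{OH}(1,Q)=(k-2\log Q)_+\pm O(\log d)$.*
2. *If $Q=O(m)$, then $\mathrm{OH}(m,Q)=(k-\log m!)_+\pm O(m+\log d)$.*
3. *Let $h=k$ be large, and let $Q$ and $a$ be bounded by a fixed polynomial in $k$. There is a constant $c_0>0$ such that the overhead is at least $k/2$ for $m\le c_0k/\log k$. It is $O(\log k)$ for $m\ge2k/\log k$.*

Some upper limit on $Q$ is needed, since $2^h\operatorname{poly}(d)$ forward samples list $A$ with high probability. Thus the number of calls required to code one sample within $O(\log d)$ bits of the ELBO is $2^{\min\{h,\,k/2\}}$, up to factors polynomial in $d$ and $a$.

### 4.2 Connections with discrete flows and autoregressive models

Integer discrete flows (Hoogeboom et al., 2019) avoid initial bits by having no auxiliary randomness. Van den Berg et al. (2021) argued that discreteness does not limit their flexibility when computational size is disregarded. We show that it can when size is counted.

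Call a *discrete flow of size $C$* a pair consisting of:

- an injection $G$ from $\{0,1\}^d$ to strings of a fixed length at most $C$;
- a base distribution $\pi$ on those strings.

We require that $G$, a left inverse of $G$, and the next-bit probabilities of $\pi$ be computed by circuits with at most $C$ wires, which may contain $f$ and $f^{-1}$ gates. The likelihood of $x$ is $\pi(G(x))$. Autoregressive models are the case $G=\mathrm{id}$.

**Corollary 2.** *Fix $0<\varepsilon<1$, let $h=\lceil d^\varepsilon\rceil$, and let $d$ be large. For $d\le C\le2^{h/6}$, the least cross-entropy of a discrete flow of size $C$ on the data of $\mathcal N(d,h,d)$ is, on average over $f$, at least $d-O(\log C)$.*

The augmented flow $\mathcal N(d,h,d)$ models the same data with one gate, a tight ELBO, and cross-entropy $\lceil d^\varepsilon\rceil$. Its auxiliary bits can be read as one dequantization digit per coordinate. Without them, polynomial-size models gain only $O(\log d)$ bits over the uniform distribution, even with the augmented flow as a subroutine. Lin et al. (2021) separate latent variable models from autoregressive ones under complexity assumptions. Our oracle separation also covers discrete flows, and the latent variable model has an exact, efficient posterior.

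The same source shows that, relative to an oracle, incompressibility in Yao's sense does not add over independent samples. One sample needs $d-O(\log d)$ bits, while by Theorem 3 a batch of $d$ samples needs only $dh+O(\log d)$.

## 5 Conclusion

The ELBO describes what a latent variable model can achieve on a large batch. For one sample and polynomially many black-box calls, the worst-case answer is the bottleneck of its flow. Search lowers this length by two bits per doubling of the number of calls, and no code does better. In a batch, the order of the items can remove the excess. Two questions remain: the exact overhead when both the batch and the search are large, and a lower bound for codes that can read the model's parameters.

## A The lifted network

Write $\oplus$ and $\ominus$ for addition and subtraction modulo 1. The *relative position* of $u$ in an interval $[l,l+p)$ is $(u-l)/p$. Given shifts $\omega_1,\dots,\omega_T\in[0,1)$, we define two deterministic steps on the hybrid layers $\mathcal S_t\times[0,1)$.

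**Forward step from $(s_{t-1},u_{t-1})$.** Find $s_t$ such that $u_{t-1}\oplus\omega_t\in I_F(s_{t-1},s_t)$, and let $\xi_t$ be the relative position of this point. Let $u_t$ be the point of $I_B(s_t,s_{t-1})$ with relative position $\xi_t$. If that interval is empty, set $u_t=0$.

**Backward step from $(s_t,u_t)$.** Find $s_{t-1}$ such that $u_t\in I_B(s_t,s_{t-1})$, and let $\xi_t$ be the relative position of $u_t$. Let $v$ be the point of $I_F(s_{t-1},s_t)$ with relative position $\xi_t$, and set $u_{t-1}=v\ominus\omega_t$.

Each step consults each kernel once. In all call counts, we count this pair of lookups on one edge as a single call. In $\mathcal N(d,h,k)$, one query still answers both.

A backward run from $(x,u_T)$ yields a trajectory $\tau$, a point $u_0$, and a *margin*
$$\Delta=\min_t\varphi_t(1-\xi_t)\in(0,1].$$

**Lemma 1.** *Fix $x\in\mathcal X$.*

1. *If $u_T,\omega_1,\dots,\omega_T$ are independent and uniform, then $\tau\sim P_B(\cdot\mid x)$. Moreover, $\xi_1,\dots,\xi_T$ are independent, uniform, and independent of $\tau$.*
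2. *If $0\le\delta<\Delta$, the forward run from $(s_0,u_0\oplus\delta)$ follows $\tau$ and ends at $(x,\,u_T+\delta/w_T)$.*
3. *Fix the shifts, a number $\lambda$, and an arc $J$ of the circle $[0,1)$. The set of $u_T$ for which $\ell(\tau)\le\lambda$ and $u_0\in J$ has Lebesgue measure at most $2^\lambda|J|$.*

*Proof.* (1) Suppose that $u_t$ is uniform given $s_t,\dots,s_T$ and $\xi_{t+1},\dots,\xi_T$, as holds for $t=T$. Then $s_{t-1}$ has law $P_B(s_t,\cdot)$, and $\xi_t$ is uniform given $s_{t-1}$. The shift $\omega_t$ is independent of all these variables, so $u_{t-1}$ is uniform given them. The claim follows by downward induction.

(2) Suppose that the perturbed run is at $(s_{t-1},\,u_{t-1}\oplus\delta/w_{t-1})$, as holds for $t=1$. We have
$$\delta/w_{t-1}=P_F(s_{t-1},s_t)\,\delta/\varphi_t\qquad\text{and}\qquad\xi_t+\delta/\varphi_t<1.$$
The shifted point therefore lies in $I_F(s_{t-1},s_t)$, at relative position $\xi_t+\delta/\varphi_t$. The run moves to $s_t$, with continuous coordinate
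$$u_t+P_B(s_t,s_{t-1})\,\delta/\varphi_t=u_t+\delta/w_t .$$

(3) The map $u_T\mapsto u_0$ is affine on each of finitely many intervals, with slope $\prod_tP_F(s_{t-1},s_t)/P_B(s_t,s_{t-1})=w_T$. It is injective, by (2) with $\delta=0$. On the set in question, its slope is at least $2^{-\lambda}$ and its image lies in $J$. ∎

## B Lemmas on the random augmented flow

Put $M=2^h$ and $N=2^{h+k}$. A *history* is an adaptively generated list of entries. Each entry is either a uniform draw from $A$, or a pair $(y,f(y))$ revealed by a *forward* query to $f$ or a *backward* query to $f^{-1}$.

The *label* of a pair is the first $d$ bits of $f(y)$, and the label of a draw is the draw itself. Each entry reveals whether its label lies in $A$. A query is *fresh* if its pair is not yet in the history.

**Lemma 2.** *Condition on a history with at most $M/2$ entries.*

1. *If $z$ is known to lie in $A$, a fresh forward query returns a specified value $(z,r)$ with probability at most $2/N$.*
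2. *A specified string that is not a label in the history lies in $A$ with probability at most $2M/2^d$.*

*Proof.* The pair $(A,f)$ is uniform over the pairs allowed by Definition 4. A draw has probability $1/M$ under every pair consistent with it. Hence $(A,f)$ remains uniform over the pairs consistent with the history.

For (1), condition also on $A$. A query outside $Y$ cannot return $(z,r)$. A fresh query in $Y$ is uniform over at least $N-M/2\ge N/2$ unused values.

For (2), the strings that are not labels in the history are exchangeable. There are at least $2^d-M/2\ge2^{d-1}$ of them, and at most $M$ lie in $A$. ∎

**Lemma 3.** *Fix a code as in Theorem 4, but without advice, and let $\Gamma\le M/2$. Condition on a history $H$ with at most $\Gamma-2Q-m$ entries. On new data and coins, the probability of correct decoding with a message of at most $\lambda$ bits is at most*
$$3m\Gamma/M+2^{\lambda-\lambda_0-1}.$$

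*Proof.* Fix the coins. We may assume that the decoder makes at most $Q$ queries on every input string. The actual experiment draws $\mathbf x=(x_1,\dots,x_m)$, runs the encoder, and then runs the decoder. We define three kinds of events.

*Coincidence.* This is the event that, in the actual experiment, some $x_i$ equals a label of $H$ or an earlier draw, or some fresh forward query returns a label among $x_1,\dots,x_m$. By Lemma 2(1) and $\Gamma\ge2Q$, its probability is at most
$$\frac{m\Gamma}M+2Q\cdot m2^k\cdot\frac2N\le\frac{3m\Gamma}M.$$

*Guess, for a fixed string $c$.* This is the event that both of the following hold:

- the decoder on input $c$ outputs $\mathbf x$;
- in a backward query or in its output, it uses a label in $A$ that occurs neither in $H$ nor in its own earlier queries.

Run the decoder on $c$ directly after $H$. By Lemma 2(2), the second condition has probability at most $(Q+m)2M/2^d$. Given $f$, the data are independent of this run, and they equal its output with probability at most $M^{-m}$. The event therefore has probability at most
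$$M^{-m}(2Q+2m)2^{h-d}.\tag{1}$$

*Meeting, for a fixed string $c$ and index $j\le Q$.* Draw $\mathbf x$ and make the first $j-1$ queries of the encoder. Compute its $j$-th query without asking it, and then run the decoder on $c$. The event is that, in this order of execution, all of the following hold:

- the $x_i$ are distinct;
- the unasked query is a backward query at $(x_{i^*},r)$, for some $i^*$ and $r$;
- a fresh forward query of the decoder returns exactly $(x_{i^*},r)$;
- for each $i\ne i^*$, a fresh forward query of the decoder returns the label $x_i$.

All $m$ targets are fixed before the decoder starts. There are at most $Q^m$ choices for the positions of the $m$ queries. Applying Lemma 2(1) at these positions in turn bounds the probability by
$$Q^m\cdot\frac2N\Big(\frac{2\cdot2^k}N\Big)^{m-1}=M^{-m}(2Q)^m2^{-k}.\tag{2}$$

*These events cover correct decoding.* Suppose that the actual message $c$ is decoded correctly, with no coincidence and no guess for $c$. Then each $x_i$ is the label of some pair queried by the decoder. Let $p_i$ be the first such pair. The decoder reached $p_i$ by a forward query, since a backward query would be a guess.

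That forward query is not fresh in the actual experiment, since there is no coincidence. The pair $p_i$ is not in $H$, so the encoder queried it. The encoder's first query of $p_i$ was backward, since a forward query would again be a coincidence.

Let $j$ be the first time at which the encoder queries any of $p_1,\dots,p_m$. Stopping the encoder just before this query leaves the decoder's run on $c$ unchanged, and makes all of $p_1,\dots,p_m$ fresh. The meeting event for $(c,j)$ therefore holds.

There are fewer than $2^{\lambda+1}$ strings of length at most $\lambda$. Summing (1) and (2) over these strings, and (2) also over $j$, gives at most
$$2^{\lambda+1-mh}\Big[(2Q+2m)2^{h-d}+(2Q)^{m+1}2^{-k}\Big]\le2^{\lambda-\lambda_0-1}.$$
Adding the probability of a coincidence proves the lemma. ∎

## C Proofs of the main results

### Proof of Proposition 1

Trajectory balance says that the forward chain and the backward chain started from $\mu_T$ have the same law. Computing the law of $(s_{t-1},s_t)$ under each gives
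$$\mu_{t-1}(s_{t-1})P_F(s_{t-1},s_t)=\mu_t(s_t)P_B(s_t,s_{t-1}).$$
Both claims follow by induction from $w_0=1=\mu_0(s_0)$. ∎

### Proof of Theorem 1

The shifts are shared, independent and uniform. The encoder runs backward from $(x,u_T)$ with $u_T$ uniform, and sets $j=\lceil\log(1/\Delta)\rceil$. It sends $j+1$ in the Elias gamma code, which takes at most $2\log(j+1)+1$ bits. It then sends the $j$-bit integer $y=\lceil2^ju_0\rceil\bmod2^j$.

The decoder runs forward from $y2^{-j}$. This point equals $u_0\oplus\delta$ with $0\le\delta<2^{-j}\le\Delta$, so the run ends at $x$ by Lemma 1(2).

By Lemma 1(1), the variables $-\ln(1-\xi_t)$ are independent standard exponentials. Their maximum has mean at most $1+\ln T$. Since
$$j\le b(\tau)+\max_t\log\frac1{1-\xi_t}+1,$$
we get $\mathbb Ej\le\mathbb Eb(\tau)+\log T+3$. By Jensen's inequality, the prefix has expected length $O(\log n)$. ∎

### Proof of Theorem 2

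Set
$$\Lambda(\tau)=\max\{\ell(\tau),b(\tau)-2q,0\},\qquad\alpha=\frac1{n+1},\qquad g=\Big\lceil\log\frac{32}\alpha\Big\rceil,\qquad R=\frac{8\cdot2^q}\alpha.$$
Let $\lambda^*=\lceil\mathbb E\Lambda\rceil+1$. Since $0\le\Lambda\le n$, we have $1\le\lambda^*\le n+1$, and Markov's inequality gives
$$\Pr[\Lambda\le\lambda^*]\ge1/\lambda^*\ge\alpha.\tag{3}$$

**One attempt at level $\lambda$.** Let $\beta=\lambda+2q+g$. The parties share three independent objects:

- uniform shifts $\omega$;
- a uniform point $\theta\in[0,1)$;
- a uniform invertible affine map $\sigma$ of the field with $2^\beta$ elements, which we identify with the $\beta$-bit integers.

For $y\ne y'$, the pair $(\sigma(y),\sigma(y'))$ is uniform over pairs of distinct elements. Split $\sigma(y)$ into the *head* of $y$ ($q$ bits), its *body* ($\lambda+g$ bits), and its *tail* ($q$ bits).

Let $(x(y),u(y))$ be the end of the forward run from $y2^{-\beta}$. Call $y$ *marked* if $u(y)\ominus\theta<2^{1-q}$. A *rival* of $y$ is a marked $y'\ne y$ with the same head and body.

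The encoder makes $R$ independent draws. Each draw picks $u_T$ uniformly from the arc of length $2^{-q}$ starting at $\theta$, runs backward from $(x,u_T)$, and sets $y=\lceil2^\beta u_0\rceil\bmod2^\beta$. The draw is *good* if $\Lambda(\tau)\le\lambda$ and $\Delta\ge2^{-\beta}$. For a good draw, Lemma 1(2) gives $x(y)=x$ and
$$0\le u(y)-u_T<2^{\lambda-\beta}\le2^{-q},$$
so $y$ is marked.

The encoder takes the first good draw with zero head, if there is one, and counts its rivals using $2^q$ forward runs. The attempt *succeeds* if this draw exists and has at most $512/\alpha^2$ rivals. The encoder can then describe $y$ by its body and its rank among itself and its rivals. This takes $\lambda+O(\log n)$ bits. The decoder tries all $2^q$ tails, lists the marked candidates, and recovers $y$ and hence $x$.

We now show that an attempt at level $\lambda=\lambda^*$ succeeds with probability at least $\alpha/32$.

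**Good draws are frequent.** Averaged over $\theta$, the point $u_T$ is uniform and independent of $\omega$, so Lemma 1(1) applies. If $\Lambda(\tau)\le\lambda$, then every $\varphi_t$ is at least $2^{-\lambda-2q}$. In that case $\Delta<2^{-\beta}$ requires $1-\xi_t<2^{-g}$ for some $t$. By (3), a draw is good with probability at least $\alpha(1-T2^{-g})\ge\alpha/2$.

Let $\gamma=\Pr[\text{good}\mid\omega,\theta]$. Since $\mathbb E\gamma\le\alpha/4+\Pr[\gamma\ge\alpha/4]$, we have
$$\Pr[\gamma\ge\alpha/4]\ge\alpha/4.\tag{4}$$

**Some good draw has zero head.** Fix $\omega$ and $\theta$ with $\gamma\ge\alpha/4$. Let $\rho(y)$ be the probability that a draw is good and gives $y$, so that $\sum_y\rho(y)=\gamma$. The density of $u_T$ is at most $2^q$, so Lemma 1(3) gives
$$\rho(y)\le2^q\,2^{\lambda-\beta}=2^{-q-g}.$$
Let $W=\sum_y\rho(y)\mathbf 1[y\text{ has zero head}]$, which is a function of $\sigma$. The indicators have mean $2^{-q}$ and nonpositive covariances. Hence
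$$\mathbb EW=\gamma2^{-q},\qquad\operatorname{Var}W\le2^{-q}\sum_y\rho(y)^2\le\gamma2^{-2q-g}.$$
By Chebyshev's inequality, $\Pr[W<\gamma2^{-q}/2]\le4\cdot2^{-g}/\gamma\le1/2$. Outside this event, $W\ge1/R$, and one of the $R$ draws is good with zero head with probability at least $1-1/e>1/2$. Together with (4), such a draw exists with probability at least $\alpha/16$.

**Rivals are few.** The drawn points and the marked set are independent of $\sigma$. For $y\ne y'$, the probability that $y$ has zero head and $y'$ shares its head and body is
$$2^{-q}\,\frac{2^q-1}{2^\beta-1}\le2^{-\beta}.$$
Each $u(y')$ is independent of $\theta$, so the expected number of marked points is $2^{\beta+1-q}$. The total number of rivals of all draws with zero head therefore has mean at most $R\,2^{1-q}=16/\alpha$. It exceeds $512/\alpha^2$ with probability at most $\alpha/32$. The attempt thus succeeds with probability at least $\alpha/16-\alpha/32=\alpha/32$.

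**The full code.** The encoder makes $32n/\alpha$ independent attempts at each level $1,\dots,n+1$, and uses a successful attempt of the lowest level. It sends a flag, the level, the index of the attempt and the rank in fixed-width fields, followed by the body. If no attempt succeeds, it sends a flag and $x$ itself.

This code is lossless, and its length never exceeds $n+O(\log n)$. With probability at least $1-e^{-n}$, its length is at most $\lambda^*+O(\log n)$. The bound on the expectation follows. There are $O(n^3)$ attempts, and each makes at most $(R+2^q)T=O(n^22^q)$ calls. ∎

### Proof of Theorem 3

We build a network for sequences. Starting from the empty multiset, it repeats the following for $i=1,\dots,m$.

1. Run the original network while carrying the current multiset along. The backward steps are those of $P_B$.
2. Add the resulting item to the multiset. The backward step removes one of its $i$ members uniformly at random.

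A final forward step arranges the multiset as a uniformly random sequence, and its backward step forgets the order. The new steps use lexicographic intervals and require no calls. A run of this network therefore makes $mT$ calls to the original one.

A backward trajectory from $(x_1,\dots,x_m)$ consists of a random order of generation and independent trajectories $\tau_i\sim P_B(\cdot\mid x_i)$. Number these in order of generation, and write $\ell_i,b_i,\kappa_i$ for their costs, bottlenecks and excesses.

As the items are distinct, the $i$-th addition multiplies $w$ by $i$. After that addition,
$$-\log w=\sum_{j\le i}\ell_j-\log i!.$$
Every edge of round $i$, including the addition itself, thus satisfies
$$-\log\varphi\le\sum_{j<i}\ell_j+b_i-\log(i-1)!.\tag{5}$$
The final edge has forward probability $1/m!$. Its value of $-\log\varphi$ is $\sum_j\ell_j$, which is also the cost of the whole trajectory.

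Let $L=\sum_j\max\{\ell_j,\log m\}$. Since $b_i=\ell_i+\kappa_i$ and $(i-1)!\,m^{m-i}\ge(m-1)!$, the right side of (5) is at most
$$L+\kappa_i-(m-i)\log m-\log(i-1)!\ \le\ L+\kappa_i-\log m!+\log m.$$
The new trajectory therefore has cost at most $L$ and bottleneck at most
$$\max\Big\{L,\ L+\max_i\kappa_i-\log m!+\log m\Big\}.$$

The new network has size $2mn$. It has $m(T+1)+1$ steps. Even with repeated items, additions never decrease $w$ and the total cost is $\sum_j\ell_j$, so every bottleneck is at most $mn$. The claim follows from Theorem 1 if $q=0$, and from Theorem 2 otherwise. ∎

### Proof of Theorem 4

We remove the advice by a standard multi-instance argument (cf. Impagliazzo & Kabanets, 2010; Chung et al., 2020).

Let $\Gamma=a(2Q+m)$. If $\Gamma>M/2$, then $\eta>1$ and there is nothing to prove. Otherwise, let $\delta$ be the bound in Lemma 3, so that $2\delta=\eta+2^{\lambda-\lambda_0}$.

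For a fixed advice string $\zeta$, let $e_\zeta(f)$ be the probability, given $f$, of correct decoding with at most $\lambda$ bits. Run the code $a$ times with the same $f$ and independent data and coins. Each run adds at most $2Q+m$ entries to the history, so Lemma 3 applies to each run given the earlier ones. Hence $\mathbb E[e_\zeta(f)^a]\le\delta^a$. By Jensen's inequality,
$$\mathbb E\max_\zeta e_\zeta(f)\le\Big(\sum_{\zeta\in\{0,1\}^a}\mathbb E\,e_\zeta(f)^a\Big)^{1/a}\le2\delta.$$
This is the first claim.

For the second, we may assume that $\lambda_0\ge1$. Since $\lambda_0\le mh+k$, we have $\eta\lambda_0\le1$. The expected length is then at least
$$\sum_{\lambda=0}^{\lfloor\lambda_0\rfloor-1}\big(1-\eta-2^{\lambda-\lambda_0}\big)\ge\lfloor\lambda_0\rfloor-2\ge\lambda_0-3.\qquad∎$$

### Proof of Corollary 1

The hypothesis gives $\eta(mh+k)\le18m^3aQd\,2^{-h}\le1$. Since $d-h=k$ and $2Q+2m\le(2Q)^{m+1}$, the first term attains the minimum in $\lambda_0$. Theorem 4 and the source coding theorem give
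$$\mathrm{OH}(m,Q)\ge\big(k-(m+1)\log(2Q)-6\big)_+ .$$
This yields the three lower bounds. For (2), we use $(m+1)\log(2Q)=\log m!+O(m)$.

The network has size $d$ and $T=3$. For the upper bound in (1), apply Theorem 2 with the largest $q\le d$ that the budget allows. If no $q\ge1$ is allowed, then $\log Q=O(\log d)$ and Theorem 1 suffices.

For (2) and (3), apply Theorem 3 with $q=0$, noting that $h\ge\log m$. Batches with a repeated item are flagged and sent uncompressed. This adds at most $1+m^22^{-h}\cdot md\le2$ bits in expectation. Finally, $\log m!\ge k$ when $m\ge2k/\log k$ and $k$ is large. ∎

### Proof of Corollary 2

For each $f$, take a discrete flow of size $C$ with the least cross-entropy. Its description has $O(C\log C)$ bits, so it can be given as $a=C^2$ bits of advice.

Arithmetic coding of $G(x)$ under $\pi$ is lossless on $A$ and has length at most $-\log\pi(G(x))+2$. Each party evaluates at most $C+1$ circuits, so we may take $Q=2C^2$.

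With $m=1$ and $k=d$, we have $\eta(h+d)\le60\,C^52^{-h}\le1$ for large $d$. We also have $\lambda_0\ge d-2\log(2Q)-3$. By Theorem 4, the mean cross-entropy is at least $\lambda_0-5\ge d-O(\log C)$. ∎
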